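# Mode Detectability of Noisy Switched Lipschitz Systems with Bounded States: An Exact Condition and Sharp Time and Memory Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the elimination of false modes in hidden mode switched nonlinear systems with bounded-norm noise and unknown inputs. The true mode is constant, the dynamics are Lipschitz, and the states and known inputs lie in known compact sets. We show that all false modes can be eliminated if and only if a detectability margin is positive. Given a lower bound $\varepsilon$ on this margin, a recursive bank of set-valued observers eliminates them. For state dimension $n\ge2$ and nonsingular process noise matrices, the bank needs $O(\varepsilon^{-(n+1)})$ time steps and carries $O(\varepsilon^{-(n-1)/2})$ bits between steps. Smooth examples with a fixed Lipschitz constant show that no observer can improve either order in the worst case. We also give exponents for singular noise matrices and for unknown inputs that act freely on part of the state.

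*Keywords:* Fault detection, Mode detectability, Set-valued observers, Switched systems, Nonlinear systems

## 1. Introduction

A monitor for a safety-critical system often has to decide which of several fault, attack or intent models is generating its data. If the noise is only known to be bounded, a model can be discarded safely only when it cannot explain the measurements. A designer therefore needs to know whether every wrong model will be discarded, how long this can take, and how much the monitor must remember in the meantime.

*Literature review.* The closest work is that of Khajenejad and Yong [1], who extended their linear design [2] to switched nonlinear systems with unknown inputs. They run one set-valued observer per mode and discard modes with large residuals. Their main result [1, Theorem 3] proposes two sufficient conditions for *mode detectability*, i.e., the eventual elimination of all false modes. Both assume bounded states, and neither bounds the elimination time. Further sufficient conditions, for interval observers, appear in [3].

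Distinguishability of nonlinear models from finite data is studied in [4]. For switched affine models, [5, 6] give exact tests of distinguishability over a prescribed horizon. In [6] the horizon is increased until the test succeeds or an empirical stopping rule applies. For nonlinear systems, the related property of approximate diagnosability has been verified through symbolic models [7] and, for a prescribed delay, through barrier certificates [8].

Two classical ideas give a baseline for the elimination time. One is to look for cycles in a product of two models, called the twin plant [9]. The other is that a robustness margin $\varepsilon$ allows a bounded state space to be treated as finite [10, 11]. Counting grid cells for a pair of states then gives $O(\varepsilon^{-2n})$ steps, and a grid-based observer stores $O(\varepsilon^{-n})$ bits. We are not aware of earlier work that determines the optimal exponents.

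*Contributions.* We use the model and the three-part architecture of [1], with bounded states and a fixed compact set of known inputs.

1. We replace the conditions of [1, Theorem 3] by one that is necessary and sufficient (Theorem 2). It requires no differentiability, stability or rank hypothesis. Section 5.1 shows that the conditions in [1] are not sufficient as stated.
2. We design an observer that attains this condition, and we bound its time and memory. For nonsingular noise matrices and $n\ge2$, the baseline exponents $2n$ and $n$ drop to $n+1$ and $(n-1)/2$.
3. We prove lower bounds for all observers (Theorem 3). For two modes with the same rank data, they match the time bound if the effective noise rank defined in (2) is at least one. They match the memory bound if it is at least two.

The equivalence in item 1 is a compactness argument in the spirit of [9–11], and the main novelty lies in items 2 and 3. The compression step adapts Dudley's nearest-point construction [12] and uses Bronshtein's entropy bound [13]. The packing argument is inspired by Macbeath regions [14]. The memory lower bound embeds a classical example on nondeterministic automata (cf. [15]).

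*Notation.* $\|\cdot\|$ is the Euclidean or induced 2-norm, and $\mathbb B_t$ is the closed ball of radius $t$ about the origin of the relevant space. Sums of sets are Minkowski sums. $\mathbb N$ includes $0$, $\mathbf e_i$ is the $i$-th unit vector, and $H^\dagger$ is the pseudoinverse of $H$.

## 2. Problem Statement

For each mode $q\in\mathbb Q=\{1,\dots,Q\}$, $Q\ge2$, consider

$$
\begin{aligned}
x_{k+1}&=f^q(x_k)+B^qu_k+G^qd_k+W^qw_k,\\
y_k&=C^qx_k+D^qu_k+H^qd_k+v_k .
\end{aligned}\tag{1}
$$

Here $x_k\in\mathbb R^n$ is the state, $y_k\in\mathbb R^l$ the output, $u_k$ the known input and $d_k\in\mathbb R^p$ the unknown input. The noise satisfies $\|w_k\|\le\eta_w$ and $\|v_k\|\le\eta_v$, with $\eta_w,\eta_v>0$. The matrix $W^q\in\mathbb R^{n\times n}$ may be singular, and no bound on $d_k$ is given.

**Assumption 1.** The true mode does not change with time.

**Assumption 2.** There are a known closed ball $X$, a compact convex set $X_0\subset X$, a compact set $U$, and a set $Y$ that is a closed ball or $\mathbb R^l$, such that $x_0\in X_0$ and $(x_k,u_k,y_k)\in X\times U\times Y$ for all $k$.

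**Assumption 3.** Each $f^q$ is Lipschitz on $X$ with a known constant $L_f^q>0$.

These assumptions are in force throughout, except that Corollary 3 drops Assumption 1.

**Definition 1 (Runs).** Let $\varepsilon\ge0$ and $K\in\mathbb N\cup\{\infty\}$. An *$\varepsilon$-run* of mode $q$ with horizon $K$ is a sequence $(x_k,u_k,d_k,y_k)_{k=0}^K$ that obeys the constraints of Assumption 2 and satisfies (1) for some admissible noise, with an extra term $e_k\in\mathbb B_\varepsilon$ allowed in the state equation. Its *record* is $(u_k,y_k)_{k=0}^K$. A *run* is a $0$-run.

A *mode observer* maps the record up to time $k$ to a set $\hat{\mathbb Q}_k\subset\mathbb Q$. It is *correct* if $q\in\hat{\mathbb Q}_k$ for all $k$ along every infinite run of every mode $q$. It *uses $\beta$ bits* if the only information about the past record passed from one step to the next is a variable with at most $2^\beta$ values. Its update rule may depend on $k$. Fixed tables and workspace within a step are not counted.

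**Problem 1.** For system (1):

(i) design a correct recursive observer of the mode, the state and the unknown input;

(ii) characterize when all false modes can be eliminated;

(iii) determine the worst-case time and memory that this requires.

## 3. Proposed Observer Design

### 3.1. Overview of Multiple-Model Approach

As in [1], the design has mode-matched observers, a mode observer and a fusion step. The difference is that each mode-matched observer propagates a small union of translates of the uncertainty set, instead of a single ball.

An unknown input in $\ker H^q$ moves the state without affecting the current output. Accordingly, define

$$
\mathcal G^q\triangleq G^q\ker H^q,\qquad \mathcal V^q\triangleq(\mathcal G^q)^\perp,\qquad E^q\triangleq W^q\mathbb B_{\eta_w}+\mathcal G^q .
$$

Let $\Pi^q$ be the orthogonal projector onto $\mathcal V^q$, and let $\mathcal K^q\triangleq\Pi^q(X+W^q\mathbb B_{\eta_w}+\mathbb B_1)$. The *rank data* of mode $q$ are

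$$
g_q\triangleq\dim\mathcal G^q,\qquad r_q\triangleq\operatorname{rk}(\Pi^qW^q),\qquad s_q\triangleq n-g_q-r_q,\tag{2}
$$

and we call $r_q$ the effective noise rank. The exponents in our bounds are

$$
b_q\triangleq s_q+\tfrac12\max\{r_q-1,0\},\qquad a_q\triangleq b_q+\min\{r_q,1\}.\tag{3}
$$

If $r_q=n$, then $a_q=(n+1)/2$ and $b_q=(n-1)/2$.

A constant is *structural* if it depends only on $X$, $\eta_w$ and the matrices $G^q,H^q,W^q$, $q\in\mathbb Q$. In particular, it does not depend on the maps $f^q$. In Sections 3 and 4, the constants in $O(\cdot)$ are structural. We omit the index $q$ when only one mode is involved.

The set $\Pi E$ is an $r$-dimensional ellipsoid. We can thus choose linear *normal coordinates* $\mathcal V\cong\mathbb R^r\times\mathbb R^s$ in which $\Pi E=\mathbb B_1\times\{0\}$. There is a structural $\kappa\in(0,1]$ such that, for all $\mu>0$,

$$
\text{a vector with normal coordinates in }\mathbb B_{\kappa\mu}\times\mathbb B_{\kappa\mu}\text{ has norm at most }\mu\text{ in }\mathbb R^n.\tag{4}
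$$

#### 3.1.1. Mode-Matched Set-Valued Observer

Fix a tolerance $\lambda\in(0,1]$ and put $\mu=\lambda/5$. The observer maintains a predicted set $Z_k$, starting from $Z_0=X_0$.

*Measurement Update.* Form

$$
\Omega_k\triangleq\{(x,d)\in(X\cap Z_k)\times(\ker H)^\perp:\ \|y_k-Cx-Du_k-Hd\|\le\eta_v\}.
$$

*Time Update.* Cover $\mathbb R^n\times(\ker H)^\perp$ by a grid of closed cubes of diameter $\mu/(L_f+\|G\|)$. In each cube that meets $\Omega_k$, choose a sample $(\bar x,\bar d)\in\Omega_k$. Let $\mathcal C_k$ consist of those points $\Pi(f(\bar x)+Bu_k+G\bar d)$ that lie in $\mathcal K$. This set is finite because $\Omega_k$ is bounded.

*Compression.* Using Lemma 1 below, choose a finite set $\hat{\mathcal C}_k$ from a fixed codebook so that

$$
\mathcal C_k+E\subset\hat{\mathcal C}_k+E+\mathbb B_{2\mu},\qquad
\hat{\mathcal C}_k+E\subset\mathcal C_k+E+\mathbb B_{2\mu}.\tag{5}
$$

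Set $Z_{k+1}\triangleq\hat{\mathcal C}_k+E+\mathbb B_{3\mu}$.

Since $\Omega_k$ is a finite union of convex sets, sampling reduces to convex feasibility problems, which we assume are solved exactly. Their number is polynomial in $1/\lambda$ for fixed dimensions, but exponential in the dimensions.

#### 3.1.2. Mode Observer

Mode $q$ is eliminated at the first time $k$ at which $\Omega_k^q=\emptyset$.

#### 3.1.3. Global Fusion Observer

Let $\hat X_k^q$ be the projection of $\Omega_k^q$ onto the state. Let $\hat D_{k-1}^q$ be the set of $d$ for which there is an $x$ such that $(x,H^{q\dagger}H^qd)\in\Omega_{k-1}^q$ and $f^q(x)+B^qu_{k-1}+G^qd+W^q\mathbb B_{\eta_w}$ meets $\hat X_k^q$. The fused estimates $\hat X_k$ and $\hat D_{k-1}$ are the unions of these sets over the surviving modes.

**Algorithm 1** (Mode, State and Input Estimation with Tolerance $\lambda$). Set $\hat{\mathbb Q}_{-1}=\mathbb Q$ and $Z_0^q=X_0$. For $k=0,1,\dots$:

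1. Form $\Omega_k^q$ for each $q\in\hat{\mathbb Q}_{k-1}$.
2. Set $\hat{\mathbb Q}_k=\{q\in\hat{\mathbb Q}_{k-1}:\Omega_k^q\ne\emptyset\}$.
3. Return $\hat{\mathbb Q}_k$, $\hat X_k$ and, if $k\ge1$, $\hat D_{k-1}$.
4. Compute $\hat{\mathcal C}_k^q$ and $Z_{k+1}^q$ for each $q\in\hat{\mathbb Q}_k$.

### 3.2. Mode Elimination Approach

The next theorem shows that the true mode is never lost. It also shows that approximation errors do not accumulate, even for unstable dynamics: a surviving mode explains the whole record with a model error of at most $\lambda$ per step.

**Theorem 1.** Apply the observer of mode $q$ to a record with values in $U\times Y$.

(a) Every run of mode $q$ with this record satisfies $(x_k,H^\dagger Hd_k)\in\Omega_k$ at all its steps. Hence Algorithm 1 is correct, and its estimates contain the true state and unknown input.

(b) Every $(x,d)\in\Omega_k$ is the final state and unknown input of a $\lambda$-run of mode $q$ with horizon $k$ and this record.

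*Proof.* (a) It suffices to prove $x_k\in Z_k$, which holds for $k=0$. Suppose it holds at time $k$. Then $(x_k,H^\dagger Hd_k)$ lies in $\Omega_k$ and shares a cube with a sample $(\bar x,\bar d)$. Put $c=\Pi(f(\bar x)+Bu_k+G\bar d)$. Since $G(I-H^\dagger H)d_k\in\mathcal G$, the size of the cubes gives

$$x_{k+1}\in c+E+\mathbb B_\mu .$$

As $x_{k+1}\in X$, we have $c\in\mathcal K$, so $c\in\mathcal C_k$. The first inclusion in (5) now gives $x_{k+1}\in Z_{k+1}$.

(b) The claim is immediate for $k=0$. Let $(x,d)\in\Omega_{k+1}$. The second inclusion in (5) gives $x\in\mathcal C_k+E+\mathbb B_{5\mu}$. Thus

$$x=f(\bar x)+Bu_k+G(\bar d+d^0)+Ww+e$$

with $(\bar x,\bar d)\in\Omega_k$, $d^0\in\ker H$, $\|w\|\le\eta_w$ and $\|e\|\le\lambda$. By induction, a $\lambda$-run ends at $(\bar x,\bar d)$. Replace its last unknown input by $\bar d+d^0$, which preserves the record, and append $(x,d)$. ∎

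### 3.3. Compression of the Set Estimates

**Lemma 1.** For each $\mu\in(0,1]$ there is a finite codebook of subsets of $\mathcal V$, each with $O(\mu^{-b})$ points, such that every finite $\mathcal C\subset\mathcal K$ has a codeword $\hat{\mathcal C}$ satisfying (5). A codeword can be specified with $O(\mu^{-b}\log(2/\mu))$ bits. If $r\ge2$, the codebook can be chosen so that $O(\mu^{-b})$ bits suffice.

*Proof.* The empty set is its own codeword. Use normal coordinates and put $\tau=\kappa\mu$. Partition $\mathcal K$ into $O(\tau^{-s})$ fixed pieces, each of diameter at most $1/4$ in the $\mathbb R^r$ component and at most $\tau$ in the $\mathbb R^s$ component.

*Step 1: pruning.* We find a subset $\mathcal C'\subset\mathcal C$ with $O(\tau^{-b})$ points such that $\mathcal C+E\subset\mathcal C'+E+\mathbb B_\mu$. If $r=0$, keep one point in each occupied piece.

If $r\ge1$, let $P\subset\mathbb R^r$ be the set of first components of the points of $\mathcal C$ in one occupied piece. Keep some $o\in P$. Take a $\rho$-net of the sphere of radius $1/2$ about $o$, with $\rho=\sqrt\tau/2$ and $O(\tau^{-(r-1)/2})$ points. For each net point, keep a nearest point of $P$. By (4), it suffices to show that every $z$ within distance $1$ of some $c\in P$ is within $1+\tau$ of a kept point.

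We may assume $\|z-o\|>1$. The segment from $c$ to $z$ then crosses the sphere at a point $z_t=(1-t)c+tz$. Since $\|z_t-c\|\ge1/4$ and $\|z-z_t\|\ge1/2$, we have $t\ge1/4$ and $1-t\ge1/2$. Let $c'$ be the point kept for a net point within $\rho$ of $z_t$, and put $\Delta=\|c-c'\|$.

The function $\varphi(\cdot)=\|\cdot-c'\|^2-\|\cdot-c\|^2$ is affine, has gradient of norm $2\Delta$, and is nonpositive at that net point. Therefore

$$(1-t)\Delta^2+t\varphi(z)=\varphi(z_t)\le2\Delta\rho .$$

Maximizing over $\Delta$ yields $\varphi(z)\le\rho^2/(t(1-t))\le2\tau$. Hence $\|z-c'\|^2\le1+2\tau\le(1+\tau)^2$, as required.

*Step 2: rounding.* Move each point of $\mathcal C'$ by at most $\mu$ to a fixed lattice in $\mathcal V$ with spacing proportional to $\mu$. The result satisfies (5). Only $O(\mu^{-n})$ lattice points can occur, which proves the first bit count.

*Step 3: the case $r\ge2$.* We replace Step 2 by an application of Bronshtein's theorem [13]: for $j\ge1$, the convex functions on a $j$-dimensional cube with a common bound and a common Lipschitz constant can be split into $\exp(O(\tau^{-j/2}))$ classes of sup-norm diameter at most $\tau$.

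In each piece, take the first component of a fixed point as the origin of $\mathbb R^r$, so that $P\subset\mathbb B_{1/4}$. Then $P+\mathbb B_1$ is star-shaped, with radial function

$$R(\theta)=\max_{c\in P}\Big(c^\top\theta+\sqrt{1-\|c\|^2+(c^\top\theta)^2}\Big).$$

Write $\theta=t/\|t\|$, with $t$ in one of the $2r$ faces of $[-1,1]^r$. The functions inside the maximum are bounded, together with their first two derivatives in $t$, by a constant depending only on $r$. Hence, for a fixed large $A$, the function $R(t/\|t\|)+A\|t\|^2$ is convex, uniformly bounded and uniformly Lipschitz on each face.

Label each pruned set by recording, for each piece, whether it is occupied and, if so, the class of this function on each face. There are $\exp(O(\tau^{-s-(r-1)/2}))$ labels. If $\mathcal C'$ and $\mathcal C''$ have the same label, their radial functions differ by at most $\tau$ in each occupied piece. By (4), $\mathcal C'+E\subset\mathcal C''+E+\mathbb B_\mu$, and vice versa. One pruned set for each label that occurs therefore forms a suitable codebook. ∎

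## 4. Mode Detectability

We state detectability as a property of the system, so that the necessity claims apply to every observer.

**Definition 2 (Mode Detectability).** System (1) is *mode detectable* if there are a correct mode observer and a $K\in\mathbb N$ such that $\hat{\mathbb Q}_k=\{q\}$ for all $k\ge K$, along every infinite run of every mode $q$.

In attack identification, the modes may coincide when $d_k=0$. To cover this case too, we count the steps at which the unknown input is large.

**Definition 3 (Twins and Margins).** For $q\ne q'$, an *$\varepsilon$-twin* of $(q,q')$ consists of an $\varepsilon$-run of $q$ and an $\varepsilon$-run of $q'$ with the same record. For $\alpha\ge0$, step $k$ is *$\alpha$-active* if $\|d_k\|\ge\alpha$ in the run of $q$. Define

$$
\varepsilon^{q,q'}(\alpha)\triangleq\inf\{\varepsilon\ge0:\ (q,q')\text{ has an }\varepsilon\text{-twin with infinitely many }\alpha\text{-active steps}\},
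$$

with $\inf\emptyset=\infty$. The *detectability margin* is $\varepsilon^\star\triangleq\min_{q\ne q'}\varepsilon^{q,q'}(0)$.

Every step is $0$-active. Thus $\varepsilon^\star$ is the level of model error above which two modes can imitate each other forever. Below, primes mark the run of $q'$, and

$$\mathcal N^{q,q'}\triangleq\begin{bmatrix}G^q&0\\0&G^{q'}\\H^q&-H^{q'}\end{bmatrix}.$$

The main theorem rests on two lemmas.

**Lemma 2.** The vectors $\mathcal N^{q,q'}(d_k,d_k')$ are bounded uniformly over $k$ and over all infinite $1$-twins. Moreover, if $\varepsilon^{q,q'}(0)=0$, then $(q,q')$ has an infinite $0$-twin.

*Proof.* Consider the two state equations and the difference of the two output equations. All their terms other than those forming $\mathcal N^{q,q'}(d_k,d_k')$ are bounded, which proves the first claim.

For the second, take infinite $\varepsilon_j$-twins with $1\ge\varepsilon_j\to0$. We first make their unknown inputs uniformly bounded.

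- If $Y=\mathbb R^l$, subtract from $(d_k,d_k')$ its orthogonal projection $(\tilde d,\tilde d')$ onto $\ker\mathcal N^{q,q'}$. Subtract $H^q\tilde d=H^{q'}\tilde d'$ from $y_k$.
- If $Y$ is a ball, then $H^qd_k$ is also bounded. Remove from $d_k$ its component in $\ker G^q\cap\ker H^q$, and treat $d_k'$ likewise.

In both cases we obtain $\varepsilon_j$-twins all of whose variables lie in fixed compact sets. A diagonal subsequence converges at every time step. The maps are continuous and the constraints are closed, so the limit is an infinite $0$-twin. ∎

**Lemma 3.** Let $\lambda\ge0$ and $\gamma\in(0,1]$ satisfy $\lambda+\gamma<\varepsilon^{q,q'}(\alpha)$. Then every $\lambda$-twin of $(q,q')$ has $O(\gamma^{-(a_q+a_{q'})})$ steps that are $\alpha$-active.

*Proof.* Let $k_1<k_2<\cdots$ be the second, fourth, sixth, … active steps. Then $k_1\ge1$ and $k_{i+1}\ge k_i+2$, and it suffices to bound the number of indices $i$. Put

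$$c_i\triangleq x_{k_i}-W^qw_{k_i-1},\qquad S\triangleq E^q+\mathbb B_\gamma,$$

and define $c_i'$ and $S'$ in the same way for $q'$.

*Step 1: the twin cannot be closed into a loop.* We claim that

$$(x_{k_j}-c_i,\ x_{k_j}'-c_i')\notin S\times S'\qquad\text{for }j<i.\tag{6}$$

Otherwise, with $k=k_i-1$, we can write

$$x_{k_j}=f^q(x_k)+B^qu_k+G^q(d_k+d^0)+W^qw+e,$$

where $d^0\in\ker H^q$, $\|w\|\le\eta_w$ and $\|e\|\le\lambda+\gamma$. The same holds for $q'$. Both runs can therefore be redirected at step $k$ to their states at time $k_j$, without changing $u_k$ or $y_k$.

Repeating the steps $k_j,\dots,k$ forever gives an infinite $(\lambda+\gamma)$-twin. Since $k_j<k$, the active step $k_j$ is unmodified and recurs in every period. This contradicts $\lambda+\gamma<\varepsilon^{q,q'}(\alpha)$.

*Step 2: disjoint lenses.* Define

$$\mathcal L_i\triangleq\mathcal V^q\cap(x_{k_i}+\tfrac12S)\cap(c_i+\tfrac12S)\subset\mathcal K^q,$$

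and define $\mathcal L_i'\subset\mathcal K^{q'}$ likewise. The set $S$ is convex and symmetric. So if $z\in\mathcal L_i\cap\mathcal L_j$, then

$$x_{k_j}-c_i=(x_{k_j}-z)+(z-c_i)\in S.$$

By (6), the products $\mathcal L_i\times\mathcal L_i'$ are pairwise disjoint.

*Step 3: volume of a lens.* Since $S+\mathcal G^q=S$, we may replace $x_{k_i}$ and $c_i$ by their projections onto $\mathcal V^q$. In normal coordinates, these differ by $(\zeta,0)$ with $\|\zeta\|\le1$. With $\tau=\kappa\gamma$, (4) shows that $S$ contains $\mathbb B_{1+\tau}\times\mathbb B_\tau$. Taking the midpoint of the two projections as the origin, we see that $\mathcal L_i$ contains every $(z_1,z_2)$ with

$$\|z_1\pm\zeta/2\|\le(1+\tau)/2,\qquad\|z_2\|\le\tau/2 .$$

Let $r_q\ge1$, and choose an axis containing $\zeta$. The conditions on $z_1$ hold if its axial component is at most $\tau/4$ in absolute value and its orthogonal component has norm at most $\sqrt\tau/2$. Indeed,

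$$(\tfrac12+\tfrac\tau4)^2+\tfrac\tau4\le\tfrac14(1+\tau)^2 .$$

So the volume of $\mathcal L_i$ in $\mathcal V^q$ is at least a positive structural constant times $\tau\cdot\tau^{(r_q-1)/2}\cdot\tau^{s_q}=\tau^{a_q}$. If $r_q=0$, only the factor $\tau^{s_q}=\tau^{a_q}$ is present; a zero-dimensional space is given volume one.

The same bound holds for $\mathcal L_i'$. Comparing the total volume of the disjoint products with that of $\mathcal K^q\times\mathcal K^{q'}$ proves the lemma. ∎

**Theorem 2 (Necessary and Sufficient Condition for Mode Detectability).** Suppose Assumptions 1–3 hold.

(i) The following are equivalent:

- (a) system (1) is mode detectable;
- (b) some correct mode observer eventually returns only the true mode along every infinite run, after a time that may depend on the run;
- (c) no two distinct modes have an infinite $0$-twin;
- (d) $\varepsilon^\star>0$.

(ii) There is a structural constant $\bar c$ with the following property. Let $0<\varepsilon\le\min\{1,\varepsilon^{q,q'}(\alpha)\}$, let $q$ be the true mode, and run Algorithm 1 with $\lambda=\varepsilon/2$. Then $q'\notin\hat{\mathbb Q}_k$ as soon as more than

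$$\bar c\,\varepsilon^{-(a_q+a_{q'})}$$

of the steps $0,\dots,k$ are $\alpha$-active. In particular, if $0<\varepsilon\le\min\{1,\varepsilon^\star\}$, all false modes are eliminated within $O(\varepsilon^{-\bar a})$ steps, where $\bar a\triangleq\max_{q\ne q'}(a_q+a_{q'})$.

(iii) To compute $\hat{\mathbb Q}_k$, this algorithm uses $O(\varepsilon^{-b_q})$ bits for each mode with $r_q\ge2$, and $O(\varepsilon^{-b_q}\log(2/\varepsilon))$ bits for each other mode.

If all $W^q$ are nonsingular and $n\ge2$, these bounds give $O(\varepsilon^{-(n+1)})$ steps and $O(\varepsilon^{-(n-1)/2})$ bits.

*Proof.* (ii) Suppose $q'\in\hat{\mathbb Q}_k$. By Theorem 1(b), some $\lambda$-run of $q'$ has the observed record up to time $k$. Together with the true run, it forms a $\lambda$-twin. Lemma 3 with $\gamma=\varepsilon/4$ bounds its number of active steps.

(iii) The mode estimate needs only the list of surviving modes and their codewords. The claim follows from Lemma 1 with $\mu=\varepsilon/10$.

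(i) Clearly (a) implies (b). On the record of an infinite $0$-twin, a correct observer must keep both modes forever, so (b) implies (c). Lemma 2 shows that (c) implies (d). Theorem 1(a) and part (ii) show that (d) implies (a).

Finally, a nonsingular $W^q$ gives $s_q=0$, so $a_q\le(n+1)/2$ and $b_q\le(n-1)/2$. If also $r_q\le1$, then $b_q=0$, and the logarithm is $O(\varepsilon^{-(n-1)/2})$ for $n\ge2$. ∎

**Remark 1.** If $W^q$ and $W^{q'}$ are nonsingular, the condition $\varepsilon^{q,q'}(\alpha)>0$ is also necessary for $\alpha>0$, except possibly at one value of $\eta_w$. Indeed, the values of $\eta_w$ that admit a $0$-twin with infinitely many active steps form an upward closed set. Above its infimum, such a twin defeats every correct observer. Below it, the margin is positive, because a small error $e_k$ can be absorbed into a slightly larger $w_k$.

The first corollary shows that the margin is a limit of finite-horizon problems, with a guaranteed rate. For the present model, this provides a rigorous stopping rule for horizon searches like that of [6].

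**Corollary 1 (Finite-Horizon Test).** Let $a_q+a_{q'}>0$. Let $\varepsilon_K$ be the infimum of those $\lambda$ for which $(q,q')$ has a $\lambda$-twin with horizon $K\ge1$. Then $\varepsilon_K\le\varepsilon^{q,q'}(0)$ and, if $\varepsilon_K$ is finite,

$$\min\{1,\ \varepsilon^{q,q'}(0)-\varepsilon_K\}=O\big(K^{-1/(a_q+a_{q'})}\big).$$

*Proof.* Truncating infinite twins gives the inequality. For any positive $\gamma$ smaller than the displayed minimum, choose $\lambda>\varepsilon_K$ with $\lambda+\gamma<\varepsilon^{q,q'}(0)$. Lemma 3 gives $K+1=O(\gamma^{-(a_q+a_{q'})})$. ∎

The next corollary is an exact counterpart of the second condition of [1, Theorem 3], with unbounded amplitude in place of unlimited energy.

**Corollary 2 (Unbounded Unknown Inputs).** Let $Y=\mathbb R^l$. Some correct observer eliminates $q'$ along every infinite run of $q$ with unbounded unknown input if and only if

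$$\varepsilon^{q,q'}(0)>0\qquad\text{or}\qquad\ker\mathcal N^{q,q'}\subset\{0\}\times\mathbb R^p .$$

In that case, Algorithm 1 does so for all small $\lambda$.

*Proof.* The first alternative suffices by Theorem 2(ii). Under the second, $\|d\|$ is at most a constant times $\|\mathcal N^{q,q'}(d,d')\|$. Lemma 2 then bounds $d_k$ along all infinite $1$-twins. Hence $\varepsilon^{q,q'}(\alpha)\ge1$ for large $\alpha$, and Theorem 2(ii) applies again.

If both alternatives fail, Lemma 2 gives an infinite $0$-twin, and there is $(d,d')\in\ker\mathcal N^{q,q'}$ with $d\ne0$. Add $t_k(d,d')$ to the unknown inputs and $t_kH^qd$ to the output. If $t_k$ grows fast enough, the result is a $0$-twin with unbounded $d_k$, on which $q'$ cannot be eliminated. ∎

**Corollary 3 (Time-Varying Modes).** Drop Assumption 1. Suppose $X_0=X$ and $0<\varepsilon\le\min\{1,\varepsilon^\star\}$. Run all mode-matched observers with $\lambda=\varepsilon/2$, restarting from $Z_{k+1}^q=X$ whenever $\Omega_k^q=\emptyset$. There is $K=O(\varepsilon^{-\bar a})$ such that, whenever the true mode is constant over $2K$ consecutive steps, it is the only mode whose set $\Omega_k^q$ is empty at fewer than two of these steps.

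*Proof.* By Lemma 3, choose $K$ so that no $\lambda$-twin has $K$ steps. Since $X_0=X$, any segment of a $\lambda$-run is a $\lambda$-run. By Theorem 1(b), each false mode therefore has an empty set in each half of the window. By Theorem 1(a), the true mode has no further empty set in the window after its first one. ∎

## 5. Worst-Case Examples

### 5.1. Comparison with the Earlier Conditions

Take $n=p=1$, $l=2$, $0\in X_0$, $0\in Y$, and two modes with

$$f^q(x)=x/2,\quad B^q=0,\quad D^q=0,\quad G^q=0,\quad W^q=1,\quad C^q=[1\ \ 1]^\top,\quad H^q=\mathbf e_q .$$

In either mode, the choice $x_k=w_k=0$, $d_k=\eta_v$, $v_k=-\eta_v\mathbf e_q$ gives $y_k=0$ for all $k$. No correct observer can eliminate either mode on this record.

Yet the second condition of [1, Theorem 3] holds. The state is bounded, the unknown input has unlimited energy, the Hessian vanishes, and the Jacobian has norm $1/2$. The left annihilators $T_2^q$ of the matrices $H^q$ differ, and the standing rank hypothesis is trivially satisfied.

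The first condition also holds once the outputs are restricted to a ball and the a priori state bound $R_x$ is large enough. It compares the smallest singular value of a matrix having an identity block, which is at least one, with a ratio that tends to zero as $R_x\to\infty$. Thus neither condition is sufficient as stated.

### 5.2. Optimality of the Exponents

**Theorem 3 (Lower Bounds).** Let $g,s\ge0$, $r\ge1$ and $n=g+r+s$, and define $a,b$ by (3). There are constants $c_0,L>0$ and a fixed choice of all data of a two-mode system (1) other than $f^1,f^2$, with $C^q=I$ and rank data $(g,r,s)$ in both modes, such that the following hold for all small $\varepsilon>0$.

(i) For some smooth $L$-Lipschitz maps $f^1,f^2$, we have $\varepsilon^\star\ge\varepsilon$, and there is a run on which every correct mode observer keeps both modes for at least $c_0\varepsilon^{-2a}$ steps.

(ii) If $b>0$, then for some smooth $L$-Lipschitz maps $f^1,f^2$, we have $\varepsilon^\star\ge\varepsilon$, and every correct mode observer that eventually returns only the true mode on each infinite run uses at least $c_0\varepsilon^{-b}$ bits.

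The proof makes each mode simulate a counter. For an integer $N\ge1$, put

$$\delta\triangleq\frac1{64N^2},\qquad M\triangleq N^{r-1}\delta^{-s}=8^{1-r}\delta^{-b}.$$

Take $U=\{1,2,3\}$, and define *symbols* by $\sigma_0=0$ and $\sigma_{k+1}=u_k$. A *program* assigns to each symbol $\sigma\in\{0,1,2,3\}$ an instruction $(\iota_\sigma,F_\sigma,\omega_\sigma)$, where $\iota_\sigma\in\{0,1\}$, $F_\sigma\subset\mathbb Z_M$ and $\omega_\sigma\in\{0,1,2\}$. An *execution* starts from any *phase* $j_0\in\mathbb Z_M$ and from *level* $\ell_0=0$, and follows

$$
j_{k+1}=j_k+\iota_{\sigma_k},\qquad\ell_{k+1}=\omega_{\sigma_k}\ell_k+\mathbf 1[j_k\notin F_{\sigma_k}].\tag{7}
$$

**Lemma 4.** There are constants $L,\Lambda$ and fixed data as in Theorem 3 such that, for every $N$ and any two programs, some smooth $L$-Lipschitz maps $f^1,f^2$ have the following properties.

(a) Let $K\le\infty$. Suppose an execution of program $q$ satisfies $\ell_k\le1/\delta$ for $k\le K$. Then mode $q$ has an infinite run with the same known inputs and with $y_k=\Lambda\sigma_k\mathbf e_n$ for $k\le K$.

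(b) In an infinite $(\delta/16)$-twin, each run can be assigned phases $j_k\in\mathbb Z_M$ and bounded levels $\ell_k\in\mathbb N$ such that, for its program, $\ell_{k+1}\ge\omega_{\sigma_k}\ell_k$. Equality is possible only if step $k$ is *regular*, meaning that $j_k\in F_{\sigma_k}$ and $j_{k+1}=j_k+\iota_{\sigma_k}$.

The construction is given in Appendix A.

*Proof of Theorem 3.* For $\varepsilon\le2^{-10}$, take $N=\lfloor1/(32\sqrt\varepsilon)\rfloor$, so that $16\varepsilon\le\delta\le64\varepsilon$. To prove $\varepsilon^\star\ge\varepsilon$, it suffices to exclude infinite $(\delta/16)$-twins.

(i) Define the instructions

$$\mathsf{hold}=(0,\mathbb Z_M,1),\qquad\mathsf{count}=(1,\mathbb Z_M\setminus\{0\},1),\qquad\mathsf{reset}=(0,\mathbb Z_M,0),$$

and use the following programs.

| | $\sigma=0$ | $\sigma=1$ | $\sigma\in\{2,3\}$ |
|---|---|---|---|
| Mode 1 | hold | count | reset |
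| Mode 2 | hold | hold | count |

Suppose there is an infinite $(\delta/16)$-twin. If symbols in $\{2,3\}$ occur finitely often, consider mode 1; otherwise consider mode 2. The chosen mode counts infinitely often and eventually never resets. By Lemma 4(b), its level is bounded and eventually nondecreasing, hence eventually constant. All later steps are regular. Its phase then advances by one at every count and stays fixed at every hold, but is never $0$ at a count. This is impossible in $\mathbb Z_M$.

Now put $J=M/\delta$. After $\sigma_0$, apply $J$ blocks, each consisting of $J$ symbols $1$ followed by one symbol $2$. In an execution, $J$ counts with no intervening reset raise the level by exactly $1/\delta$. Both programs therefore stay at levels at most $1/\delta$ throughout these blocks. By Lemma 4(a), the two modes have infinite runs whose records agree up to time

$$J(J+1)\ge64^{1-r}\delta^{-2(b+1)} .$$

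A correct observer must keep both modes until then. Since $a=b+1$, this proves (i).

(ii) Let $m=\lfloor(M-1)/2\rfloor$, which is large because $b>0$. Set $\omega_\sigma=2$ for all symbols. For mode $q$, use:

| Symbol | $\iota_\sigma$ | $F_\sigma$ |
|---|---|---|
| $0$ | $0$ | $\{1,\dots,m\}$ |
| $q$ | $1$ | $\{1,\dots,2m-1\}$ |
| $3-q$ | $1$ | $\{1,\dots,2m-1\}\setminus\{m\}$ |
| $3$ | $0$ | $\{2m\}$ |

In an infinite $(\delta/16)$-twin, the levels are bounded and satisfy $\ell_{k+1}\ge2\ell_k$. They therefore vanish, and every step is regular. The phase at time $1$ lies in $\{1,\dots,m\}$. It advances at each symbol $1$ or $2$, and these symbols can occur only at phases below $2m$. So symbol $3$ occurs for the first time at some time $k$, and $j_k=2m$. It follows that $k-m\ge1$ and $j_{k-m}=m$, which forces $\sigma_{k-m}=q$. This cannot hold for both modes, so no such twin exists.

Next, take a word $\pi\in\{1,2\}^m$ with $\pi_m=1$ and an index $i\in\{1,\dots,m\}$. Let $\sigma_1,\dots,\sigma_m$ spell $\pi$, followed by $i-1$ symbols $1$ and then by symbol $3$ forever. Execute program $\pi_i$ from phase $m-i+1$. The execution has phase $m$ at time $i$, has phase $2m$ from time $m+i$ on, and stays at level zero. By Lemma 4(a), the record

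$$(u_k,y_k)=(\sigma_{k+1},\ \Lambda\sigma_k\mathbf e_n)$$

belongs to an infinite run of mode $\pi_i$.

Before time $m$ this record depends only on $\pi$, and from time $m$ on it depends only on $i$. Suppose two different words leave the observer with the same memory on entering step $m$. Choose an index $i$ at which they differ. The observer then returns the same estimates forever on two runs with different true modes, a contradiction. Its memory must thus take at least $2^{m-1}$ values, and $m-1\ge c_0\varepsilon^{-b}$ for a suitable $c_0>0$ and all small $\varepsilon$. ∎

## 6. Conclusion

For switched Lipschitz systems with bounded states and a compact set of known inputs, mode detectability is equivalent to a positive margin, and a recursive bank of set-valued observers achieves it. With nonsingular noise matrices, $n\ge2$ and a known lower bound $\varepsilon$ on the margin, the worst-case elimination time is of order $\varepsilon^{-(n+1)}$ and the worst-case memory is of order $\varepsilon^{-(n-1)/2}$. One observer attains both.

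The lower bounds concern passive observation, since the known input sequence is part of the worst case. The maps in them have uniformly bounded first derivatives, but their second derivatives grow as $\varepsilon\to0$. We leave open whether a uniform Hessian bound lowers the exponents.

## References

[1] M. Khajenejad, S. Z. Yong, Simultaneous mode, state and input set-valued observers for switched nonlinear systems, arXiv:2102.10793, 2021.

[2] M. Khajenejad, S. Z. Yong, Simultaneous mode, input and state set-valued observers with applications to resilient estimation against sparse attacks, IEEE Conference on Decision and Control, 2019; arXiv:2001.07370.

[3] M. Khajenejad, Z. Jin, S. Z. Yong, Resilient interval observer for simultaneous estimation of states, modes and attack policies, arXiv:2111.01873, 2021.

[4] M. Baglietto, G. Battistelli, P. Tesi, Distinguishability of discrete-time nonlinear systems, IEEE Transactions on Automatic Control 59 (2014).

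[5] F. Harirchi, N. Ozay, Guaranteed model-based fault detection in cyber-physical systems: A model invalidation approach, arXiv:1609.05921, 2016.

[6] F. Harirchi, S. Z. Yong, N. Ozay, Guaranteed fault detection and isolation for switched affine models, arXiv:1704.05947, 2017.

[7] E. De Santis, G. Pola, M. D. Di Benedetto, On approximate diagnosability of nonlinear systems, arXiv:1704.02138, 2017.

[8] B. Zhong, W. Dong, X. Yin, M. Zamani, Verification of diagnosability for cyber-physical systems: A hybrid barrier certificate approach, arXiv:2408.06982, 2024.

[9] S. Jiang, Z. Huang, V. Chandra, R. Kumar, A polynomial algorithm for testing diagnosability of discrete-event systems, IEEE Transactions on Automatic Control 46 (2001) 1318–1321.

[10] M. Fränzle, Analysis of hybrid systems: An ounce of realism can save an infinity of states, Computer Science Logic, 1999.

[11] J. Liu, Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties, arXiv:1803.01387, 2018.

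[12] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, Journal of Approximation Theory 10 (1974) 227–236.

[13] E. M. Bronshtein, $\varepsilon$-entropy of convex sets and functions, Siberian Mathematical Journal 17 (1976) 393–398.

[14] A. M. Macbeath, A theorem on non-homogeneous lattices, Annals of Mathematics 56 (1952) 269–293.

[15] A. R. Meyer, M. J. Fischer, Economy of description by automata, grammars, and formal systems, IEEE Symposium on Switching and Automata Theory, 1971.

[16] E. J. McShane, Extension of range of functions, Bulletin of the American Mathematical Society 40 (1934) 837–842.

## Appendix A. Proof of Lemma 4

The level is stored in one coordinate, called the height, and the phase is stored in the others. To keep the height from rising, the noise must point almost straight down. By the curvature of the noise ball, this leaves only $O(\sqrt\delta)$ of noise to disturb the phase.

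We use McShane's theorem [16]: a real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant. By truncation, its bounds can also be preserved.

**Fixed data.** Write $x=(z,\xi,x^{(n)})\in\mathbb R^g\times\mathbb R^\nu\times\mathbb R$, where $\nu=r-1+s$. Put $\bar h=2n+2$ and $\Lambda=2\bar h+7$. For both modes, take

$$p=g,\quad G=\begin{bmatrix}I_g\\0\end{bmatrix},\quad H=0,\quad C=I,\quad D=0,\quad B=\Lambda\mathbf e_n,$$

$$\eta_w=1,\quad\eta_v=n,\quad X_0=\mathbb B_n,\quad Y=\mathbb R^n .$$

If $g=0$, there is no unknown input. Let $W$ be the orthogonal projector onto the coordinates $\xi_1,\dots,\xi_{r-1},x^{(n)}$. The rank data are then $(g,r,s)$.

The maps constructed below are bounded independently of $N$ and of the programs. We can therefore fix a ball $X\supset X_0$ that contains every $f^q(x)+Bu+Ww$ with $u\in U$ and $\|w\|\le1$.

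**Encoding of the phases.** Put $t_i=1/N=8\sqrt\delta$ for $i\le r-1$, and $t_i=\delta$ for $r\le i\le\nu$. These spacings are nonincreasing in $i$. The grid

$$\Gamma=\prod_{i=1}^\nu\{0,t_i,\dots,1-t_i\}$$

has $M$ points; it is a single point if $\nu=0$. Write $|\xi|_t=\max_i|\xi_i|/t_i$. The *cell* of $\zeta\in\Gamma$ is $\{\xi:|\xi-\zeta|_t\le1/4\}$. Distinct cells are disjoint.

Order each factor of $\Gamma$ cyclically, going up through the even multiples of $t_i$ and back down through the odd ones. Successive values differ by at most $2t_i$. Let $T:\Gamma\to\Gamma$ always advance the first coordinate, and advance coordinate $i>1$ exactly when $\zeta_1=\dots=\zeta_{i-1}=0$. Each coordinate advances once per full cycle of the preceding ones, so $T$ is a single cycle of length $M$. Identify $j\in\mathbb Z_M$ with $T^j(0)$.

Suppose $\zeta\ne\zeta'$ first differ in coordinate $i_0$. Then $T\zeta$ and $T\zeta'$ agree in all earlier coordinates. For $i\ge i_0$ we have $t_i\le t_{i_0}\le\|\zeta-\zeta'\|$, so

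$$|(T\zeta)_i-(T\zeta')_i|\le|\zeta_i-\zeta_i'|+4t_i\le5\|\zeta-\zeta'\| .$$

Points in the cells of $\zeta$ and $\zeta'$ are at least $\|\zeta-\zeta'\|/2$ apart. By McShane's theorem, there is thus a map $\Phi_\sigma:\mathbb R^\nu\to[0,1]^\nu$ with $10$-Lipschitz components that equals $T^{\iota_\sigma}\zeta$ on the cell of each $\zeta$.

**Encoding of the levels.** Let $\operatorname{dist}_t$ denote distance in the norm $|\cdot|_t$, with infinite distance to the empty set. Define

$$\psi_\sigma(\xi)=\min\{1,\max\{0,\ 8\operatorname{dist}_t(\xi,F_\sigma)-1\}\}.$$

This function is $0$ near the points of $F_\sigma$ and $1$ outside their cells. The product $\delta\psi_\sigma$ is $8$-Lipschitz.

Let $\varrho$ be the continuous staircase that equals $0$ on $(-\infty,\delta/4]$, equals $i\delta$ on $[(i-\frac14)\delta,(i+\frac14)\delta]$ for each integer $i\ge1$, and is affine in between. It is nondecreasing and $2$-Lipschitz.

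**The maps.** For $\sigma\in\{0,1,2,3\}$, consider the slab of states with

$$x^{(n)}=\Lambda\sigma+(-1)^qh,\qquad|h|\le\bar h+3,$$

and call $h$ the *height*. Using program $q$, define on this slab

$$
\tilde f^q(x)=\Big(0,\ \ \Phi_\sigma(\xi),\ \ (-1)^q\big[1+\min\{\bar h,\ \omega_\sigma\varrho(h)+\delta\psi_\sigma(\xi)\}\big]\Big).
$$

The four slabs are at least distance $1$ apart. Hence $\tilde f^q$ is bounded and Lipschitz on their union, with constants depending only on $n$. Extend it componentwise to $\mathbb R^n$ with the same properties.

Call a state in a slab *ideal* if $z=0$, $\xi\in\Gamma$ and $h\in\delta\mathbb N\cap[0,1]$. There are finitely many ideal states, and $\tilde f^q$ is constant near each of them. Let $f^q$ be the convolution of $\tilde f^q$ with a smooth probability density supported in a sufficiently small ball about the origin. Then $f^q$ is smooth and has the same bound and Lipschitz constant. It agrees with $\tilde f^q$ at the ideal states and differs from it by at most $\delta/16$ everywhere.

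**Proof of (a).** Start at the ideal state with symbol $0$, phase $j_0$ and height $0$, which lies in $X_0$. Apply $d_k=0$ and $w_k=-(-1)^q\mathbf e_n$. By (7) and induction, the state at each time $k\le K$ is the ideal state with symbol $\sigma_k$, phase $j_k$ and height $\delta\ell_k$. Hence

$$\|x_k-\Lambda\sigma_k\mathbf e_n\|\le\sqrt n\le\eta_v ,$$

so the required output is admissible. By the choice of $X$, the run continues forever.

**Proof of (b).** A $(\delta/16)$-run for $f^q$ is a $(\delta/8)$-run for $\tilde f^q$. From now on, subscripts on $\xi$ and $h$ denote time. By induction, $x_k$ lies in the slab of $\sigma_k$, and

$$
\begin{aligned}
\xi_{k+1}&=\Phi_{\sigma_k}(\xi_k)+w_k^\xi+e_k^\xi,\\
h_{k+1}&=\min\{\bar h,\ \omega_{\sigma_k}\varrho(h_k)+\delta\psi_{\sigma_k}(\xi_k)\}+1+w_k^h+e_k^h .
\end{aligned}\tag{A.1}
$$

Here $\|w_k^\xi\|^2+(w_k^h)^2\le1$, only the first $r-1$ components of $w_k^\xi$ can be nonzero, and $\|e_k^\xi\|,|e_k^h|\le\delta/8$. In particular, $-\delta/8\le h_{k+1}\le\bar h+3$, which closes the induction. Also,

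$$\|w_k^\xi\|^2\le(1-w_k^h)(1+w_k^h)\le2(1+w_k^h).\tag{A.2}$$

The two runs of a twin have the same output and the same symbols, and their heights enter $x^{(n)}$ with opposite signs. Thus $h_k+h_k'\le2\eta_v=2n$. For $k\ge1$, both heights are at least $-\delta/8$, so both are at most $2n+1=\bar h-1$. Consequently the minimum in (A.1) never equals $\bar h$, since this would give $h_{k+1}\ge\bar h-\delta/8$.

Define

$$\ell_k=\max\{0,\lfloor h_k/\delta+\tfrac14\rfloor\}.$$

Let $j_k$ be the phase whose cell contains $\xi_k$, or any phase if there is no such cell. The levels are bounded, and $\varrho(h_k)\ge\delta\ell_k$. Equations (A.1) and (A.2) give

$$
\frac{h_{k+1}}\delta+\frac14\ \ge\ \omega_{\sigma_k}\ell_k+\psi_{\sigma_k}(\xi_k)+\frac{\|w_k^\xi\|^2}{2\delta}+\frac18 .
$$

Therefore $\ell_{k+1}\ge\omega_{\sigma_k}\ell_k$, and equality requires both $\psi_{\sigma_k}(\xi_k)<1$ and $\|w_k^\xi\|<\sqrt{2\delta}$.

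The first of these inequalities places $\xi_k$ in the cell of a phase $j_k\in F_{\sigma_k}$. Hence $\Phi_{\sigma_k}(\xi_k)$ is the grid point of phase $j_k+\iota_{\sigma_k}$. By the second inequality, $\xi_{k+1}$ differs from this point by at most

$$\sqrt{2\delta}+\delta/8\le2\sqrt\delta=t_i/4$$

in each coordinate $i\le r-1$. In each other coordinate it differs by at most $\delta/8\le t_i/4$. So $\xi_{k+1}$ lies in the cell of that point, and step $k$ is regular. ∎
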